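# SNIG Property at Twice the Minimal Rank for Every Operator and Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The matrix factorization model solves $p$ linear equations $\mathcal A(W)=b$ by least squares over products $W=YZ^\top$, where $Y$ and $Z$ have $k$ columns. It has the SNIG property if all its second-order stationary points are global minimizers. We prove that, for every surjective operator $\mathcal A$ and every $b$ outside an algebraic hypersurface, the SNIG property holds once $k$ is at least twice the minimal rank of a solution. No randomness, restricted isometry or regularization is needed. The factor two is optimal. The exceptional set, which contains the noiseless data of overdetermined recovery problems, cannot be dropped. We also determine the exact threshold for generic operators on $n\times m$ matrices. If $p\le k\max(n,m)$, then almost every operator has the SNIG property for all $b$. If $p$ is larger and $k<\min(n,m)$, then the property fails for an open set of operators.

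**Keywords** low rank factorization, nonconvex optimization, second-order stationary point, overparameterization

**Mathematics Subject Classification (2020)** 15A83, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

We study the model

$$\min_{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}\quad f(Y,Z):=\frac12\|\mathcal A(YZ^\top)-b\|^2, \tag{1}$$

where $b\in\mathbb R^p$ and $\mathcal A(W)=(\langle A_1,W\rangle,\dots,\langle A_p,W\rangle)^\top$. All norms are Euclidean or Frobenius norms. The matrices $A_1,\dots,A_p\in\mathbb R^{n\times m}$ are always assumed linearly independent. Thus $\mathcal A$ is surjective and its adjoint $\mathcal A^\top(\rho)=\sum_i\rho_iA_i$ is injective. The minimal rank is

$$r^*=r^*(\mathcal A,b):=\min\{\operatorname{rank}W \mid \mathcal A(W)=b\}.$$

A point is *second-order stationary* if $\nabla f=0$ and $\nabla^2f\succeq0$ there. The following notion is due to Wang, Liu, Chen and Yuan [20].

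**Definition 1** The SNIG ("Second-order Necessary optimality Implies Global optimality") condition holds at $(\mathcal A,b,k)$ if $k\ge r^*$ and every second-order stationary point of (1) satisfies $f=0$.

Solvers such as LMaFit [21] run a local method on (1) while adjusting $k$. We ask how far $k$ must exceed $r^*$ before the SNIG condition holds, when nothing is assumed about $\mathcal A$.

### 1.2 Existing works

The aim of [20] was to explain the success of local methods without a probabilistic model for $\mathcal A$. That paper shows that rank deficient second-order stationary points are globally optimal. It proves the SNIG condition for a class of bijective operators and, under rank assumptions, for matrix completion with one missing block. It also gives a counterexample. Further counterexamples appear in [4, 22].

Most positive results use random sampling or a form of restricted isometry [4, 11, 14]. For well-conditioned problems, a constant ratio $k/r^*$ suffices, but the constant grows with the condition number [23]. McRae and Zhang [15] obtain the sharp restricted isometry threshold $1/(1+\sqrt{r^*/k})$ for (1).

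Results that allow general operators come from low-rank semidefinite programming [8]. They require $k$ to be about $\sqrt{2p}$, the Barvinok–Pataki bound, together with a generic cost term or generic constraints [3, 7, 9]. For semidefinite programs this bound is essentially optimal [19]. See [15, Section 2.2] for the rectangular case. The bound can be far above $r^*$. For instance, $10n$ generic equations on $n\times n$ matrices, $n\ge10$, have a solution of rank at most 10, whereas $\sqrt{2p}=\sqrt{20n}$.

Three other ideas are relevant. Blekherman and Teitler [5] proved that a maximal rank is at most twice the corresponding generic rank; see [2] for matrix completion. These results concern the existence of solutions. Venturi, Bandeira and Bruna [18] used a sufficiently wide linear layer to construct nonincreasing paths to a global minimizer. Such paths do not exclude spurious local minimizers. Finally, the use of Sard's theorem to obtain generic optimality conditions is classical [17].

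### 1.3 Our contributions

Our main result, Theorem 2, states:

> For every $\mathcal A$ and almost every $b\in\mathbb R^p$, the SNIG condition holds at $(\mathcal A,b,k)$ for all $k\ge2r^*$.

To our knowledge, this is the first guarantee for arbitrary operators in which $k$ is an absolute constant times $r^*$. The constant is optimal: for every value of $r^*$, the choice $k=2r^*-1$ can fail on an open set of data. Over the complex numbers, $k\ge r^*$ suffices for almost every $b$.

We also determine how many equations a given $k<\min(n,m)$ can tolerate.

| Operators | Data | SNIG holds if | Reference |
|---|---|---|---|
| every $\mathcal A$ | every $b$ | $p\le k$ | Proposition 1 |
| every $\mathcal A$ | almost every $b$ | $p<(k+1)(k+2)/2$ | Corollary 1 |
| almost every $\mathcal A$ | every $b$ | $p\le k\max(n,m)$ | Theorem 1 |

Each line becomes false if one more equation is allowed (Theorem 4). In the last line, gradient flow also converges to an exact solution from almost every initial point. Further consequences concern rank-one measurements, quadratic neural networks and matrix completion on arbitrary patterns.

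The words "almost every $b$" are a real restriction, and they make Theorem 2 a result about interpolation rather than recovery. If $b=\mathcal A(M)$ with $\operatorname{rank}M=r$ and $p>r(n+m-r)$, then $b$ is exceptional. Theorem 4 shows that no bound depending only on $r^*$ can cover all such data.

### 1.4 Organization

Section 2 records the optimality conditions and treats the two scenarios in which $b$ is arbitrary. Section 3 proves the main theorem and its consequences. Section 4 shows that the bounds are sharp, and Section 5 concludes.

## 2 Preliminaries and two special scenarios

### 2.1 Optimality conditions

Let $\mathbb E=\mathbb R^{n\times k}\times\mathbb R^{m\times k}$. For $x=(Y,Z)\in\mathbb E$, put $F(x)=\mathcal A(YZ^\top)$. The derivative of $F$ in the direction $h=(S_Y,S_Z)$ is

$$J_xh=\mathcal A(S_YZ^\top+YS_Z^\top).$$

For $\rho\in\mathbb R^p$, let $Q_\rho$ be the symmetric operator on $\mathbb E$ defined by $\langle h,Q_\rho h\rangle=2\langle\rho,F(h)\rangle$. It depends linearly on $\rho$, and

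$$J_x^\top\rho=Q_\rho x. \tag{2}$$

Explicitly,

$$Q_\rho h=(RS_Z,\ R^\top S_Y),\qquad R=\mathcal A^\top(\rho). \tag{3}$$

If $\rho=F(x)-b$ is the residual at $x$, then

$$\nabla f(x)=Q_\rho x=(RZ,\ R^\top Y),\qquad \nabla^2f(x)=J_x^\top J_x+Q_\rho. \tag{4}$$

We drop the subscripts of $J$ and $Q$ when the point is fixed.

**Lemma 1** *Let $x$ be second-order stationary. If $Jh=0$ and $\langle h,Qh\rangle=0$, then $Qh=0$.*

*Proof* By (4), $\langle h,\nabla^2f(x)h\rangle=0$. Since the Hessian is positive semidefinite, $0=\nabla^2f(x)h=Qh$. $\square$

### 2.2 The scenario when $k$ is large

The rank assertion in the next proposition is [20, Theorem 2]. We include a proof that also bounds $k$.

**Proposition 1** *If $(Y,Z)$ is second-order stationary and $f(Y,Z)>0$, then $Y$ and $Z$ have rank $k$, and $k<\min(n,m,p)$. Consequently, the SNIG condition holds for every $b$ when $k\ge\min(n,m,p)$.*

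*Proof* Since $\rho\ne0$, we have $R\ne0$. Choose $u$ with $R^\top u\ne0$. For $0\ne\xi\in\mathbb R^k$, the direction $h=(u\xi^\top,0)$ satisfies $\langle h,Qh\rangle=0$ and $Qh\ne0$. Lemma 1 gives

$$Jh=\mathcal A\big(u(Z\xi)^\top\big)\ne0.$$

Hence $Z$ has rank $k$, and $\xi\mapsto Jh$ is injective. Its range lies in $\rho^\perp$ because $J^\top\rho=0$, so $k<p$. Also, $RZ=0$ and $R\ne0$ give $k<m$. By symmetry, $Y$ has rank $k$ and $k<n$.

Finally, $r^*\le\min(n,m,p)$, because the images of some $p$ matrix units form a basis of $\mathbb R^p$. $\square$

### 2.3 The scenario when $\mathcal A$ is generic

**Definition 2** The operator $\mathcal A$ is *transversal* if there are no $W\ne0$ and $\rho\ne0$ such that, with $R=\mathcal A^\top(\rho)$,

$$\mathcal A(W)=0,\qquad R^\top W=0,\qquad RW^\top=0. \tag{5}$$

**Lemma 2** *Almost every operator is transversal.*

*Proof* For $j\ge1$, let $\mathcal M_j$ be the manifold of matrices of rank $j$. The map $(\mathcal A,W)\mapsto\mathcal A(W)$, with $W\in\mathcal M_j$, is a submersion because $W\ne0$. By the parametric transversality theorem [12, Section 2.3], for almost every $\mathcal A$ zero is a regular value of each restriction $\mathcal A|_{\mathcal M_j}$.

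Suppose that such an $\mathcal A$ satisfies (5) with $W\in\mathcal M_j$. The last two equations say that $R$ is normal to $\mathcal M_j$ at $W$. Thus $\rho$ is orthogonal to $\mathcal A(T_W\mathcal M_j)=\mathbb R^p$, and $\rho=0$. $\square$

**Theorem 1** *Let $\mathcal A$ be transversal and $p\le k\max(n,m)$. Then, for every $b$, the SNIG condition holds at $(\mathcal A,b,k)$. Moreover, for almost every initial point, the gradient flow $\dot x=-\nabla f(x)$ converges to a point with $f=0$.*

*Proof* We may assume $n\ge m$. Suppose that $(Y,Z)$ is second-order stationary with $\rho\ne0$. The map $S\mapsto\mathcal A(SZ^\top)$ sends $\mathbb R^{n\times k}$ into $\rho^\perp$, which has dimension $p-1<kn$. Take $S\ne0$ in its kernel. Lemma 1 with $h=(S,0)$ gives $R^\top S=0$. By Proposition 1, $W=SZ^\top$ is nonzero. Since $RZ=0$, this matrix satisfies (5), a contradiction. So every second-order stationary point has $f=0$.

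Now consider a nonconstant trajectory of the flow. It exists for all $t\ge0$, because $\int\|\dot x\|^2dt\le f(x(0))$. By (4), the matrix $Y^\top Y-Z^\top Z$ is constant along it. We claim that, for some $K$,

$$\|x(t)\|\ge K\quad\Longrightarrow\quad\|\nabla f(x(t))\|\ge\|\rho(t)\|. \tag{6}$$

Otherwise, there is a sequence of times along which $\|x\|\to\infty$ and $\|Q_\rho x\|<\|\rho\|$. Pass to limits $x/\|x\|\to\bar x=(\bar Y,\bar Z)$ and $\rho/\|\rho\|\to\bar\rho$. Since $F(x(t))$ is bounded,

$$F(\bar x)=0,\qquad Q_{\bar\rho}\bar x=0,\qquad \bar Y^\top\bar Y=\bar Z^\top\bar Z.$$

The matrix $W=\bar Y\bar Z^\top$ has $\|W\|=\|\bar Y^\top\bar Y\|>0$, and $(W,\bar\rho)$ satisfies (5). This contradiction proves (6).

While $\|x\|\ge K$, inequality (6) gives

$$-\frac{d}{dt}\|\rho\|=\frac{\|\nabla f\|^2}{\|\rho\|}\ge\|\dot x\|.$$

Therefore $\|x(t)\|\le\max(K,\|x(0)\|)+\|\rho(0)\|$ for all $t$.

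A bounded gradient trajectory of an analytic function converges to a stationary point [13]. For a smooth function whose gradient flow exists for all $t\ge0$, the initial points that converge to stationary points with a negative Hessian eigenvalue form a null set [1]. Thus almost every trajectory converges to a second-order stationary point, where $f=0$. In particular $k\ge r^*$, and the SNIG condition holds. $\square$

## 3 The scenario when $\mathcal A$ is arbitrary

Structured operators are often not transversal. In matrix completion, for example, (5) has a solution whenever an observed entry and a missing entry share neither a row nor a column. We now place no condition on the operator.

### 3.1 Main results and proof outline

For $U\in\mathbb R^{n\times s}$ and $V\in\mathbb R^{m\times t}$, with $s,t\ge0$, consider the linear map

$$\mathcal A_{U,V}:\mathbb R^{m\times s}\times\mathbb R^{n\times t}\to\mathbb R^p,\qquad (C,B)\mapsto\mathcal A(UC^\top+BV^\top).$$

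It is surjective exactly when no $\rho\ne0$ satisfies

$$\mathcal A^\top(\rho)^\top U=0,\qquad \mathcal A^\top(\rho)V=0. \tag{7}$$

**Definition 3** The *linear rank* $\lambda(\mathcal A)$ is the least value of $s+t$ for which some $\mathcal A_{U,V}$ is surjective.

**Theorem 2** *For every $\mathcal A$ there is a nonzero polynomial $q$ on $\mathbb R^p$ such that, whenever $q(b)\ne0$:*

1. *$r^*\le\lambda(\mathcal A)\le2r^*$;*
2. *the SNIG condition holds at $(\mathcal A,b,k)$ for every $k\ge\lambda(\mathcal A)$.*

*In particular, it holds for every $k\ge2r^*$.*

When $k\ge\lambda(\mathcal A)$, fixing a suitable half of the columns of $(Y,Z)$ at generic values leaves a solvable linear system. The difficulty is that stationary points with $f>0$ lie where this system is singular. Theorem 4(3) shows that such points can be local minimizers. For generic $b$ we exclude them in two steps.

i) As $b$ varies, the stationary points and their residuals fill finitely many manifolds. For generic $b$, every solution of the linearized stationarity equation is tangent to the relevant manifold.

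ii) At a second-order stationary point, the chosen half of the columns can be moved freely along that manifold. If $f>0$, the linear system is then singular for an open set of choices, and hence for all choices.

### 3.2 The manifolds of stationary points

Fix $k$. A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds [6, Section 2.9]. We can therefore partition $\mathbb R^p$ into finitely many such manifolds $\Sigma$, on each of which both $\operatorname{rank}Q_\rho$ and the support $\{i\mid\rho_i\ne0\}$ are constant. One of them is $\{0\}$. Define

$$\Gamma_\Sigma=\{(x,\rho)\in\mathbb E\times\Sigma\mid Q_\rho x=0\},\qquad \Psi(x,\rho)=F(x)-\rho.$$

Since the rank is constant, $\Gamma_\Sigma$ is a smooth vector bundle over $\Sigma$, and a semialgebraic submanifold of $\mathbb E\times\mathbb R^p$. By (4), $x$ is stationary for the data $b$, with residual $\rho\in\Sigma$, exactly when $(x,\rho)\in\Gamma_\Sigma$ and $\Psi(x,\rho)=b$.

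Call $b$ *$k$-regular* if, for every $\Sigma$, the differential of $\Psi|_{\Gamma_\Sigma}$ is surjective at every preimage of $b$. By the semialgebraic Sard theorem [6, Section 9.6], the other vectors $b$ form a semialgebraic set of dimension less than $p$. They therefore lie in the zero set of a nonzero polynomial $q_k$.

**Lemma 3** *Let $b$ be $k$-regular, and let $x$ be a stationary point with residual $\rho\in\Sigma$. Then*

$$T_{(x,\rho)}\Gamma_\Sigma=\{(h,\eta)\in\mathbb E\times\mathbb R^p\mid Qh+J^\top\eta=0\}. \tag{8}$$

*Proof* Denote the left side by $\mathcal T$ and the right side by $\mathcal S$. Differentiating $Q_\rho x=0$ and using (2) gives $\mathcal T\subset\mathcal S$.

Let $H=J^\top J+Q$. Every $(h,\eta)\in\mathcal S$ satisfies

$$Hh=J^\top(Jh-\eta)=J^\top D\Psi(h,\eta). \tag{9}$$

By regularity, $D\Psi(\mathcal T)=\mathbb R^p$. Thus (9) gives $\operatorname{range}J^\top\subset\operatorname{range}H$. Taking orthogonal complements yields $\ker H\subset\ker J$, and hence

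$$\ker H=\ker J\cap\ker Q. \tag{10}$$

Given $(h,\eta)\in\mathcal S$, choose $(h',\eta')\in\mathcal T$ with $Jh'-\eta'=Jh-\eta$, and put $d=h-h'$. By (9), $Hd=0$. By (10), $Qd=0$ and $\eta-\eta'=Jd=0$. The line $\{(x+\tau d,\rho)\mid\tau\in\mathbb R\}$ lies in $\Gamma_\Sigma$, so $(d,0)\in\mathcal T$. Therefore $(h,\eta)=(h',\eta')+(d,0)\in\mathcal T$. $\square$

### 3.3 Moving half of the columns

The following proposition holds for every $k$, including $k<r^*$.

**Proposition 2** *Let $b$ be $k$-regular, and let $x$ be a second-order stationary point with residual $\rho$. For each $0\le s\le k$ there is a nonempty open set $\mathcal O\subset\mathbb R^{n\times s}\times\mathbb R^{m\times(k-s)}$ such that, for every $(U,V)\in\mathcal O$, system (7) has a solution with the same support as $\rho$.*

*Proof* Write $Y=[Y_1,Y_2]$ and $Z=[Z_1,Z_2]$, where $Y_1$ and $Z_1$ have $s$ columns. Split $\mathbb E$ orthogonally into

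$$\mathbb E_1=\{([Y_1,0],[0,Z_2])\},\qquad \mathbb E_2=\{([0,Y_2],[Z_1,0])\}.$$

By (3),

$$Q\mathbb E_1\subset\mathbb E_2,\qquad Q\mathbb E_2\subset\mathbb E_1. \tag{11}$$

Let $\Sigma$ contain $\rho$. We show that the projection

$$\Gamma_\Sigma\to\mathbb E_1,\qquad (Y,Z,\rho)\mapsto(Y_1,Z_2),$$

is a submersion at $(x,\rho)$.

Suppose that $\zeta\in\mathbb E_1$ is orthogonal to the range of its differential. By Lemma 3, $(\zeta,0)$ is orthogonal to the kernel of $(h,\eta)\mapsto Qh+J^\top\eta$. It therefore lies in the range of the adjoint map. That is, for some $w\in\mathbb E$,

$$Qw=\zeta,\qquad Jw=0. \tag{12}$$

Write $w=w_1+w_2$ with $w_i\in\mathbb E_i$. Since $\zeta\in\mathbb E_1$, relation (11) forces $Qw_1=0$. Using (11) again,

$$\langle w,Qw\rangle=2\langle Qw_1,w_2\rangle=0.$$

Lemma 1 gives $\zeta=Qw=0$, so the projection is a submersion.

Its image thus contains a nonempty open set $\mathcal O$. For $(U,V)\in\mathcal O$, there is $(Y',Z',\rho')\in\Gamma_\Sigma$ with $Y'_1=U$ and $Z'_2=V$. The equation $Q_{\rho'}(Y',Z')=0$ implies that $\rho'$ solves (7). Since $\rho'\in\Sigma$, it has the same support as $\rho$. $\square$

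### 3.4 Proof of Theorem 2

*Proof* Let $q=\prod_{k=1}^{\min(n,m)}q_k$, and suppose $q(b)\ne0$. Regularity for $\Sigma=\{0\}$ says that $J_x$ is surjective at every solution of $F(x)=b$, for each $k\le\min(n,m)$. In particular $b\ne0$, because $J_0=0$.

1\. A matrix $UC^\top+BV^\top$ has rank at most $s+t$, so $r^*\le\lambda(\mathcal A)$. Next take a solution $x=(Y,Z)$ with $r^*$ columns in each factor. Up to the order of its arguments, $J_x$ is the map $\mathcal A_{Y,Z}$. It is surjective, so $\lambda(\mathcal A)\le2r^*$.

2\. Let $k\ge\lambda(\mathcal A)$. By Proposition 1 we may assume $k<\min(n,m)$. After appending zero columns, we have $U_0\in\mathbb R^{n\times s}$ and $V_0\in\mathbb R^{m\times(k-s)}$ such that $\mathcal A_{U_0,V_0}$ is surjective.

Suppose that a second-order stationary point has a nonzero residual. By Proposition 2, $\mathcal A_{U,V}$ fails to be surjective on a nonempty open set of pairs $(U,V)$. Its $p\times p$ minors are polynomials in $(U,V)$, so they vanish identically. This contradicts the choice of $(U_0,V_0)$. $\square$

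**Remark 1** For arbitrary $b$, let $\xi$ be a random vector with a density, as small as desired, and let $k\ge\lambda(\mathcal A)$. Almost surely, every second-order stationary point for the data $b+\xi$ satisfies $\|\mathcal A(YZ^\top)-b\|=\|\xi\|$.

**Remark 2** The squared loss is not essential. Let $\ell$ be a $C^\infty$ convex function on $\mathbb R^p$, and consider the objective $\ell(F(x))-\langle b,F(x)\rangle$. Put

$$\rho=\nabla\ell(F(x))-b,\qquad \Psi(x,\rho)=\nabla\ell(F(x))-\rho,\qquad G=\nabla^2\ell(F(x)).$$

Then $H=J^\top GJ+Q$ and $D\Psi(h,\eta)=GJh-\eta$, so $Hh=J^\top D\Psi(h,\eta)$ still holds on $\mathcal S$. Lemmas 1 and 3 and Proposition 2 follow as before, with the classical Sard theorem. Hence, for almost every $b$ and every $k\ge\lambda(\mathcal A)$, each second-order stationary point has $\rho=0$ and is a global minimizer.

### 3.5 Operators of special form

**Corollary 1** *In each of the following cases, the SNIG condition holds at $(\mathcal A,b,k)$ for almost every $b$:*

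1. *$\mathcal A$ is arbitrary and $p<(k+1)(k+2)/2$;*
2. *$k\le\min(n,m)$, $p\le k\max(n,m)$, and $A_i=u_iv_i^\top$, for almost every choice of the vectors $u_i,v_i$;*
3. *$k\le n=m$, $p\le kn-k(k-1)/2$, and $A_i=u_iu_i^\top$, for almost every choice of the vectors $u_i$.*

*Proof* By Theorem 2, it suffices to show $\lambda(\mathcal A)\le k$.

1\. We prove the following claim by induction on $k$ and apply it to $\mathcal L=\operatorname{range}\mathcal A^\top$. If a subspace $\mathcal L\subset\mathbb R^{n\times m}$ has dimension less than $(k+1)(k+2)/2$, then there are $U,V$ with $k$ columns in total such that no nonzero $R\in\mathcal L$ satisfies $R^\top U=0$ and $RV=0$.

The case $k=0$ is trivial. For $k\ge1$, let $\mathcal L_i=\{R^\top e_i\mid R\in\mathcal L\}$. If all these spaces have dimension at most $k$, then $V^\top$ is injective on each of them for a generic $V\in\mathbb R^{m\times k}$, and $RV=0$ implies $R=0$. Otherwise, some $\mathcal L_i$ has dimension at least $k+1$. Then $\{R\in\mathcal L\mid R^\top e_i=0\}$ has dimension less than $k(k+1)/2$. Apply the induction hypothesis to this subspace and append $e_i$ to $U$.

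2\. Assume $n\ge m$, and let $V$ consist of the first $k$ columns of $I_m$. By (7), it suffices that $A_1V,\dots,A_pV$ are linearly independent. The matrices $uv^\top V$ span $\mathbb R^{n\times k}$. So independence holds for some choice of the vectors, and hence for almost every choice.

3\. The same argument applies. The matrices $uu^\top V$ span $\{SV\mid S=S^\top\}$, which has dimension $kn-k(k-1)/2$. $\square$

**Remark 3** Under the invertible substitution $Y=W_++W_-$, $Z=W_+-W_-$,

$$u^\top YZ^\top u=\|W_+^\top u\|^2-\|W_-^\top u\|^2.$$

Case 3 is thus the training problem for a two-layer network with quadratic activation, $k$ output weights $+1$ and $k$ output weights $-1$. For generic inputs and labels and $p\ll n^2$, about $2\lceil p/n\rceil$ neurons remove all spurious second-order stationary points. For comparison, [16] uses $2n$ neurons, and [10] uses about $\sqrt{2p}$ neurons in a regularized model.

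**Corollary 2** *Let $\mathcal A$ observe the entries in an arbitrary set $\Omega$. For almost every $b$, every $k$ and every second-order stationary point, each row and each column of $YZ^\top$ either fits all its observed entries or fails to fit at least $k+1$ of them. In particular, every second-order stationary point has $f=0$ if $\Omega$ can be emptied by repeatedly deleting a row or column with at most $k$ remaining observations.*

*Proof* Almost every $b$ is $k$-regular for all $k$. Apply Proposition 2 with $s=0$, and choose $V\in\mathcal O$ such that any $k$ or fewer of its rows are linearly independent. We obtain a matrix $R'$ with $R'V=0$ whose support is the set of unfitted entries. Each nonzero row of $R'$ must have at least $k+1$ nonzero entries. The case $s=k$ treats the columns.

For the last assertion, the first deleted row or column containing an unfitted entry would contain at least $k+1$ remaining observations, which is impossible. $\square$

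The deletion condition is known to ensure that generic data have a rank-$k$ completion; see [2]. It holds for the pattern of $k$ full rows and $k$ full columns considered in [20].

### 3.6 The complex case

**Theorem 3** *Let $\mathcal A:\mathbb C^{n\times m}\to\mathbb C^p$ be complex linear and surjective, and consider (1) with complex factors. For almost every $b\in\mathbb C^p$, the SNIG condition holds for every $k\ge r^*$.*

*Proof* Regard all spaces as real Euclidean spaces. Lemma 1 and Section 3.2 use only that $F$ is a homogeneous quadratic map, so they remain valid. Let $b$ be $k$-regular for all $k$. Suppose that $k\ge r^*$ and that $x$ is second-order stationary with residual $\rho\ne0$.

The space $\ker J$ is closed under multiplication by $\mathrm i$, and $F(\mathrm ih)=-F(h)$. The form $\langle h,Qh\rangle$ is nonnegative on $\ker J$, so it vanishes there. By Lemma 1, $Q$ vanishes on $\ker J$.

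Thus (12) forces $\zeta=0$ for any $\zeta\in\mathbb E$. As in Proposition 2, the projection $\Gamma_\Sigma\to\mathbb E$ is a submersion at $(x,\rho)$. Every $x'$ near $x$ therefore admits $\rho'\ne0$ with $J_{x'}^\top\rho'=0$. Since minors are polynomials, $J$ is nowhere surjective. But $F(x')=b$ has a solution, and $J$ is surjective there by regularity. This is a contradiction. $\square$

## 4 Examples violating the SNIG condition

**Theorem 4** *Let $1\le k<\min(n,m)$. Problem (1) has a local minimizer with $f>0$, although $k\ge r^*$, in each of the following situations.*

1. *For any $p$ with $k\max(n,m)<p\le nm$: for all $\mathcal A$ in a nonempty open set, with $b=\mathcal A(M)$ for a fixed matrix $M$ of rank one.*
2. *For $p=(k+1)(k+2)/2$: for some $\mathcal A$ and all $b$ in a nonempty open set on which $r^*=\lfloor k/2\rfloor+1$. In particular, $k=2r^*-1$ when $k$ is odd.*
3. *For $p=k+1$: for some $\mathcal A$ and $b$ with $\lambda(\mathcal A)=r^*=1$.*

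*Proof* Assume $n\ge m$. Partition matrices into blocks $W_{ij}$, $i,j\in\{1,2\}$, with $W_{11}\in\mathbb R^{k\times k}$. Let $X=\operatorname{diag}(I_k,0)$ and $M=e_{k+1}e_{k+1}^\top$. The matrices of rank at most $k$ near $X$ are

$$W=\begin{bmatrix}D&C^\top\\ B&BD^{-1}C^\top\end{bmatrix},\qquad (D,B,C)\text{ near }(I_k,0,0). \tag{13}$$

If $W$ locally minimizes $\|\mathcal A(W)-b\|$ among matrices of rank at most $k$, then every factorization of $W$ is a local minimizer of (1).

1\. Let $E\in\mathbb R^{(n-k)\times(m-k)}$ consist of the first $m-k$ columns of $I_{n-k}$, and put $\phi(W)=\langle E,W_{22}\rangle$. Define

$$\mathcal A_0(W)=\big(W_{11}+\phi(W)I_k,\ \ W_{21}+EW_{12}^\top,\ \ \phi(W)\big),\qquad b_0=\mathcal A_0(M)=(I_k,0,1).$$

These are $kn+1$ measurements. In the coordinates (13), $\phi(W)=\langle B,EC\rangle$ up to terms of order three. To the same accuracy,

$$\begin{aligned}\|\mathcal A_0(W)-b_0\|^2&=\|D-I_k\|^2+\|B+EC\|^2+1-2\langle B,EC\rangle\\&=1+\|D-I_k\|^2+\|B\|^2+\|C\|^2.\end{aligned}$$

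So $X$ is a local minimizer with positive value and positive definite Hessian in these coordinates.

Append zero measurements to obtain $p$ in total. By the implicit function theorem, a local minimizer with positive value persists for all $(\mathcal A,b)$ near $(\mathcal A_0,b_0)$. Since $p\le nm$, the surjective operators near $\mathcal A_0$ form a nonempty open set. For each of them, take $b=\mathcal A(M)$.

In the remaining cases we take $n=m=k+1$. For larger sizes, apply the same operator to the leading submatrix of order $k+1$.

2\. Let $S=(W+W^\top)/2$, and define

$$\mathcal A(W)=(S_{11}+S_{22}I_k,\ \ 2S_{21},\ \ S_{22}),\qquad b_0=\mathcal A(M)=(I_k,0,1).$$

The first component is written in an orthonormal basis of the symmetric matrices. Then $\mathcal A$ maps the symmetric matrices of order $k+1$ bijectively onto $\mathbb R^p$.

Parameterize the symmetric matrices near $X$ by

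$$S_{11}=D=D^\top,\qquad S_{21}=B,\qquad S_{22}=BD^{-1}B^\top+\tau,$$

and put $g_b(D,B,\tau)=\|\mathcal A(S)-b\|^2$. Up to terms of order three,

$$g_{b_0}(D,B,0)=1+\|D-I_k\|^2+2\|B\|^2.$$

Also, $\partial_\tau g_{b_0}(I_k,0,0)=-2$. Hence, for $b$ near $b_0$, the restriction of $g_b$ to $\{\tau=0\}$ has a local minimizer $S_b$ near $X$ at which $g_b>0$ and $\partial_\tau g_b<0$. The matrix $S_b$ has rank $k$ and locally minimizes $g_b$ on $\{\tau\le0\}$.

Any matrix $W$ of rank at most $k$ has a nonzero null vector, so its symmetric part is not positive definite. If $W$ is near $S_b$, then $S_{11}\succ0$, and the Schur complement $\tau$ must be nonpositive. Thus $S_b$ is a local minimizer among all matrices of rank at most $k$.

Put $r=\lfloor k/2\rfloor+1\le k$. Take $b=\mathcal A(S^*)$, where $S^*$ is symmetric, close to $M$, and has $r$ positive and $k+1-r$ negative eigenvalues. These data form a nonempty open set.

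Since $k+1-r\le r$, we can write $S^*=UU^\top-VV^\top$ with $r$ columns in each factor. The matrix $(U+V)(U-V)^\top$ has symmetric part $S^*$, so $r^*\le r$. Conversely, a matrix with symmetric part $S^*$ is injective on the $r$-dimensional positive eigenspace of $S^*$. Hence $r^*=r$.

3\. Define

$$\mathcal A(W)=(W_{21}+W_{12}^\top,\ W_{22}),\qquad b=\mathcal A(M)=(0,1).$$

The map $y\mapsto\mathcal A(ye_{k+1}^\top)$ is surjective, so $\lambda(\mathcal A)=r^*=1$. In the coordinates (13),

$$\|\mathcal A(W)-b\|^2\ge1+\|B\|^2+\|C\|^2-2B(D^{-1}-I_k)C^\top\ge1$$

whenever $\|D^{-1}-I_k\|\le1$. Equality holds at $X$, which is therefore a local minimizer with positive value. $\square$

Part 1 shows that Theorem 1 is sharp. Part 2 shows that the factor two in Theorem 2 and the bound in Corollary 1(1) are sharp. Part 3 shows that the dependence on $p$ in Proposition 1 is sharp, and that Theorem 2 needs an exceptional set.

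## 5 Conclusion

For almost all data, the SNIG condition requires no structure of the operator. Doubling the minimal rank suffices over the real numbers, and no smaller factor does. Over the complex numbers, the minimal rank itself suffices. For generic real operators and $k<\min(n,m)$, the exact threshold valid for all data is $p\le k\max(n,m)$.

Two questions remain open. For an individual real operator and generic data, the exact threshold lies between $r^*$ and $\lambda(\mathcal A)$, and we have not determined it. Our results also give no running time, and for operators that are not transversal they do not exclude trajectories that escape to infinity.
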